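# Time–Memory Complexity of Backpropagation Through Noise That Cannot Be Replayed

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpointing differentiates a $T$-step system while storing only $O(\log T)$ states, because discarded states can be recomputed. In a stochastic system, recomputation requires drawing the same noise twice. We determine the cost of estimating the gradient when every evaluation of a step adds fresh Gaussian noise. For $d$-dimensional states and $S$ bits of memory, the optimal number of evaluations is $\min\{T+dT^2/S,\ dT\}$ up to logarithmic factors, at every positive noise level. In high dimension, nearly linear time therefore requires memory nearly linear in $T$. The lower bound holds for all randomized adaptive algorithms, even with exact Jacobian products and restarts from arbitrary states. The matching algorithm averages $k$ evaluations per step and stores a hint of about $d/k$ bits, from which it later reconstructs the step exactly.

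## 1 Introduction

Backpropagation computes the gradient of a $T$-step computation at the cost of a few forward passes, but it keeps all $T$ intermediate states. There are two standard ways to save this memory: (i) checkpointing, which discards states and recomputes them (Griewank, 1992; Chen et al., 2016), and (ii) forward-mode or finite-difference estimates, which need no backward pass (Williams and Zipser, 1989; Baydin et al., 2022; Malladi et al., 2023). The first multiplies the running time by $\log T$, and the second multiplies it by the dimension $d$. However, the first depends on obtaining the same state twice.

We consider systems $s_t=f_t(s_{t-1})+\zeta_t$ in which the noise $\zeta_t$ cannot be replayed, and ask whether anything can take the place of checkpointing. There are reasons to hope so. The target is the gradient of an expectation, so no particular trajectory has to be preserved. An algorithm may restart from a stored state and sample a new continuation. The noise may also be very small.

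**Main results.** We count calls to an oracle that evaluates one noisy step and returns exact Jacobian products. We restrict attention to systems in which backpropagation along a single stored trajectory already gives an accurate gradient, so that variance is not the obstacle. Ignoring logarithmic factors, we prove the following for algorithms with $S$ bits of memory:

- Checkpointing with short hints estimates the gradient using $T+dT^2/S$ calls.
- Every algorithm that achieves constant correlation with the gradient needs $\min\{T+dT^2/S,\ dT\}$ calls. Forward mode attains the second term.
- An algorithm with $Q\ll dT^2/S$ calls achieves squared correlation at most about $(1+Q/T)/d$, the value obtained from one random directional derivative per rollout.

The first two bounds match up to constants once $S$ exceeds a constant multiple of $(T+d\sqrt T)\log(dT)$. With replayable noise, the same systems need only $O(T\log T)$ calls and $O(d\log^2(dT))$ bits. Thus, losing replay changes the memory needed for a fast gradient from polylogarithmic in $T$ to nearly linear in $T$.

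**Motivation for noise without replay.** Low-memory methods for stochastic programs regenerate their noise from a seed, as in the stochastic adjoint method (Li et al., 2020) and path replay in rendering (Vicini et al., 2021). There is no seed when a physical device executes the forward step and a model supplies the derivatives (Wright et al., 2022). The same difficulty arises with simulators that hide their randomness, and with nondeterministic arithmetic. Additive Gaussian noise is a simple idealization of these cases.

**Related work.** Binomial checkpointing is optimal among schedules that store and recompute whole states (Griewank and Walther, 2000). This says nothing about algorithms that compress states or accept a random error, such as those of Oktay et al. (2021) and Ahmed and Oyallon (2026). Panchal et al. (2026) compare checkpointing with forward-mode and zeroth-order methods, analyzing each method separately. We are not aware of an earlier time–memory analysis for steps that can be resampled but not repeated. In this setting, the standard methods either store $\Omega(T)$ states or make $\Omega(dT)$ calls.

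The algorithms closest to ours keep a small record at each step. Maclaurin et al. (2015) store the bits lost in reversing gradient descent with momentum, and Srivastava et al. (2024) log rounding decisions to reproduce training on different hardware. Our hints adapt the protocol of Braverman and Rao (2011), which combines shared rejection sampling with hashing. Here, the two parties are the same algorithm at different times. Reproducing an output from fresh samples is also the goal of replicable learning (Impagliazzo et al., 2022; Hopkins et al., 2024), where no hint is available.

Our lower bound uses two known ideas. As in oracle lower bounds for pebbling (Dwork et al., 2005; Frank and Ammer, 2017), we infer what an algorithm has stored from the calls that it makes later. We measure the cost of this storage by a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015), a method that Attias et al. (2024) use to prove memorization in learning. We then need a further argument to show that an algorithm cannot assemble the gradient from many partially remembered trajectories.

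## 2 Preliminaries

A *system* consists of continuously differentiable maps $f_1,\dots,f_T:\mathbb R^d\to\mathbb R^d$, where $d,T\ge2$. A *rollout* is generated by
$$s_0=\theta,\qquad s_t=f_t(s_{t-1})+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\sigma^2I_d)\ \text{i.i.d.},$$
where $\sigma>0$ is known. The objective is $J(\theta)=\mathbb E\langle e_1,s_T\rangle$, and we want to estimate $\nabla J=\nabla J(0)$. Parameters and accumulated rewards can be included in the state. For a rollout from $\theta=0$ and $t\le t'$, let
$$\Phi_{t,t'}=Df_{t'}(s_{t'-1})\cdots Df_{t+1}(s_t),\qquad \Gamma=\Phi_{0,T}^\top e_1.$$
We call $\Gamma$ the *pathwise gradient*. All norms are Euclidean or operator norms.

The maps are accessed through an oracle. A *call* $(t,s,u)$, with arbitrary $t\in[T]$ and $s,u\in\mathbb R^d$, returns
$$f_t(s)+\zeta,\qquad Df_t(s)\,u,\qquad Df_t(s)^\top u,$$
where $\zeta\sim\mathcal N(0,\sigma^2I_d)$ is drawn afresh.

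An *algorithm with $S$ bits and $Q$ calls* has a read-only random seed and a memory in $\{0,1\}^S$, initially zero. Call $i$ is a measurable function of $i$, the seed, and the memory. The next memory is a measurable function of these and the answer. The output $\hat g$ is a function of the seed and the final memory.

**Remark 2.1.** We do not charge for the seed or for computation between calls, which makes the lower bound stronger. Our optimal algorithm uses this freedom to search a long list. Proposition 4.6 gives a polynomial-time version with longer hints.

## 3 Gradient Algorithms

We describe the algorithms for $\sigma=1$. Appendix A specifies the parameters and rounding.

**Forward mode.** Propagating the tangent $u_t=Df_t(s_{t-1})u_{t-1}$ from $u_0=e_j$ gives the $j$th coordinate of $\Gamma$. We use a separate rollout for each coordinate, and store $O(1)$ vectors at a time.

**Checkpointing.** Backpropagation computes $v_{t-1}=Df_t(s_{t-1})^\top v_t$ from $v_T=e_1$, so it needs the states in reverse order. If steps can be repeated, an $r$-level schedule supplies them as follows (Griewank, 1992; Chen et al., 2016). Split the steps into $\lceil T^{1/r}\rceil$ nearly equal blocks and store the first state of each. Then process the blocks from last to first, using $r-1$ levels in each. This schedule holds $O(rT^{1/r})$ states and executes each step at most $r$ times.

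**Checkpointing with hints.** To make a step repeatable, we replace most of the oracle's noise by noise from the seed. For each $t$, the seed contains independent triples $(Z_{t,j},V_{t,j},H_{t,j})$. Here, $Z_{t,j}$ is uniform on a large ball, $V_{t,j}$ is uniform on $[0,1]$, and $H_{t,j}$ is a short uniform bit string. Let
$$\tau^2=1-1/k,\qquad \varphi_y(z)=\exp\big(-\|z-y\|^2/(2\tau^2)\big).$$

- *Record.* Average $k$ evaluations of step $t$ at $s_{t-1}$ to get $y$. Find the first $j$ with $V_{t,j}\le\varphi_y(Z_{t,j})$. Set $s_t=Z_{t,j}$, and keep $H_{t,j}$ as the hint.
- *Replay.* Average $k$ new evaluations at $s_{t-1}$ to get $y'$. Return the first $Z_{t,j}$ such that $H_{t,j}$ equals the hint and $V_{t,j}\le\Lambda\varphi_{y'}(Z_{t,j})$, where $\Lambda$ is a slack parameter.

The average contributes variance $1/k$ and the sampler contributes $1-1/k$, so the recorded state has essentially the correct law. We record one rollout, keep its $T$ hints, and then run checkpointing with replay in place of recomputation.

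## 4 Main Results

**Assumptions.** The following class is one on which backpropagation with unlimited memory succeeds with $O(T)$ calls.

**Assumption 4.1.** For a given $B\ge1$:

1. $\|f_t(s)\|\le\sigma B$ for all $t$ and $s$.
2. With probability at least $1-1/(100d)$, we have $\|\Phi_{t,t'}\|\le B$ for all $t\le t'$.
3. $J$ is differentiable at $0$, $\|\nabla J\|\ge1/2$, and $\mathbb E\|\Gamma-\nabla J\|^2\le10^{-4}$.

The first two conditions let us represent a vector using $O(w)$ bits, where $w=d\log(BdT)$.

**Definition 4.2.** An algorithm *succeeds* if, on every system satisfying Assumption 4.1,
$$\Pr\big[\|\hat g-\nabla J\|\le\|\nabla J\|/10\big]\ge2/3.$$
The *call complexity* $Q^*(S)$ is the least $Q$ for which some algorithm with $S$ bits and $Q$ calls succeeds.

**Main theorems.** For the algorithms of Section 3, we have:

**Theorem 4.3.** *For integers $2\le k\le d$ and $1\le r\le T$, checkpointing with hints succeeds using at most $(r+2)kT$ calls and*
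$$O\big(dT/k+T\log(dT)+rT^{1/r}w\big)$$
*bits. Forward mode succeeds using $2dT$ calls and $O(w)$ bits.*

For arbitrary algorithms, we have:

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge8$, $d\ge C\log T$, $B\ge(dT)^5$, $\sigma>0$, and $C/\sqrt d\le\alpha\le1$. Suppose that an algorithm has $S\ge1$ bits and makes*
$$Q\le c\cdot\min\left\{T+\frac{dT^2}{S},\ \frac{\alpha^2dT}{\log(dT)}\right\}$$
*calls. Then there is a system satisfying Assumption 4.1 on which*
$$\Pr\big[\hat g\ne0\ \text{and}\ |\langle\hat g,\nabla J\rangle|\ge\alpha\|\hat g\|\|\nabla J\|\big]\le1/3.$$
*Its maps are infinitely differentiable, with Lipschitz constants polynomial in $dT$ and independent of $\sigma$.*

Together, these theorems determine the call complexity.

**Corollary 4.5.** *Let $C$ be a sufficiently large absolute constant. Suppose that $T\ge8$, $d\ge C\log T$, $B=(dT)^5$, and $S\ge Cd\log^2(dT)$. Then, for every $\sigma>0$, $Q^*(S)$ is within a factor $O(\log(dT))$ of*
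$$\min\{T+dT^2/S,\ dT\}.$$
*If also $S\ge C(T+d\sqrt T)\log(dT)$, then $Q^*(S)=\Theta(T+dT^2/S)$.*

Longer hints allow efficient decoding.

**Proposition 4.6.** *For $k$ and $r$ as in Theorem 4.3, some algorithm succeeds using at most $(r+2)kT$ calls, a number of arithmetic operations polynomial in $d$, $T$ and $\log B$, and*
$$O\Big(T\big(d/\sqrt k+\log(dT)\big)\log(BdT)+rT^{1/r}w\Big)$$
*bits.*

**Proof strategy.** We outline the proof of Theorem 4.4. The state has two halves. One half follows a random path in a layered graph, with the noise choosing each edge. The other half is rotated from the coordinate frame of one node to that of the next. The rotations telescope, so almost every rollout has the same pathwise gradient. However, an intermediate backpropagated vector is useful only in the frame of its own node.

The proof has two main steps. First, selecting an edge requires naming a point near a hidden location, which the algorithm knows only through noisy samples. The named point must then correlate with the noise in those samples. If the algorithm uses that edge again later, this correlation has passed through its memory. Lemma B.3 shows that reusing edges at $T/4$ nodes requires $Q(S+T\log(dT))=\Omega(dT^2)$.

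Second, suppose that half the edges of each explored path are never used after that path is completed. We mark a fraction $O(\log(dT)/T)$ of all edges at random. With high probability, every completed path contains a marked edge of this kind. Lemma B.4 shows that each product on a marked edge is worth at most one linear measurement of the gradient and one additional bit. Thus, the algorithm learns about $Q\log(dT)/T$ coordinates.

## 5 Discussion

**Replayable noise.** Suppose that the oracle returned $f_t(s)$ exactly, leaving the algorithm to add the noise. The recording step with $\tau=1$ would then be a deterministic function of the seed and the previous state, and no hints would be needed. Taking $r=\lceil\log_2T\rceil$ gives $O(T\log T)$ calls and $O(w\log T)$ bits. Without replay, $O(T\log T)$ calls require $\Omega(dT/\log T)$ bits as soon as $d\gg\log^2(dT)$.

**Dependence on $\sigma$.** The hard systems for different $\sigma$ are rescalings of one another, so their second derivatives grow as $1/\sigma$. This growth can be removed at a logarithmic cost in the horizon. Let $\sigma=2^{-m}$, and replace step $t$ of the unit-noise system by $s\mapsto\sigma f_t(s)$ followed by $m$ steps $s\mapsto2s$. Each block computes $f_t$ plus Gaussian noise of variance in $[1,4/3]$, a case that Lemma B.1 covers. Each call to the new system can be simulated by one call to the old one. The same lower bound therefore holds at horizon $(m+1)T$, with first and second derivatives bounded independently of $\sigma$.

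**Dependence on $S$.** With replay, $O(\sqrt T)$ stored states suffice for a constant overhead in time. Without it, throughout the range $(T+d\sqrt T)\log(dT)\ll S\ll dT$, the product $S\cdot Q^*(S)$ is $\Theta(dT^2)$.

**Dependence on $d$.** Hints improve on forward mode once the algorithm can afford more than polylogarithmically many bits per step. This threshold is far below the $w$ bits needed to store a state. If $S\le T$, forward mode is optimal up to a logarithmic factor.

## 6 Conclusion

We have determined, up to logarithmic factors, the time–memory tradeoff for estimating gradients through Gaussian noise that cannot be replayed. It remains open whether hints of about $d/k$ bits can be decoded in polynomial time, and what the tradeoff is when the noise law is unknown.

## A Proof of Theorem 4.3

**Preliminaries.** Replacing $f_t(s)$ by $f_t(\sigma s)/\sigma$ preserves the Jacobians along a rollout and the gradient. Thus, we take $\sigma=1$ in all appendices. We also write $P=dT$ and $L=\ln P$ throughout.

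Let $\lambda=10L$, $\delta=e^{-\lambda}$, and $\rho=\sqrt d+\sqrt{2\lambda}$. By Lemma E.1(a), a standard Gaussian vector has norm above $\rho$ with probability at most $\delta$.

To form an average $y$, we project each answer onto the ball of radius $B+\rho$, and round its coordinates toward zero to multiples of $\delta/\sqrt d$. The running sum takes $O(w)$ bits, and $\|y\|\le B+\rho$. Except with probability $k\delta$, the result is within $\delta$ of the exact average $\bar y\sim\mathcal N(f_t(s_{t-1}),I/k)$.

Let the $Z_{t,j}$ be uniform on the ball $\mathcal B$ of radius $B+2\rho$, and set
$$a=\frac{(2\pi\tau^2)^{d/2}}{\operatorname{vol}(\mathcal B)},\qquad j_{\max}=\lceil2\lambda/a\rceil,\qquad \ln\Lambda=8\rho^2/k+\lambda+2.$$
Both searches range over $j\le j_{\max}$, and return $j=1$ if they find nothing. A state is stored as its index, which takes $O(w)$ bits. The hints have length
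$$b=\big\lceil\log_2\big((2\lambda+2)\Lambda/\delta\big)\big\rceil=O(d/k+L).$$

**Bounding the error in the law of the rollout.** Given $y$, a candidate is accepted with probability in $[(1-\delta)a,a]$. In particular, $a\le2$, and the search finds nothing with probability at most $\delta$. An accepted candidate has law $\mathcal N(y,\tau^2I)$ conditioned on $\mathcal B$. Thus, given $y$, the law of $s_t$ is within $2\delta$ of $\mathcal N(y,\tau^2I)$ in total variation.

Moving the mean by at most $\delta$ changes this Gaussian by at most $\delta$ in total variation. Also, $\bar y+\mathcal N(0,\tau^2I)$ has law $\mathcal N(f_t(s_{t-1}),I)$. Hence, the recorded trajectory can be coupled with a true rollout so that they differ with probability at most $T(k+3)\delta$.

**Bounding the probability that a replay fails.** Consider an ideal run in which the result of every replay is corrected to the recorded state. It agrees with the actual run until the first failure, so it suffices to bound each failure probability in the ideal run. There, $y$ and $y'$ are independent of the triples for step $t$.

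Except with probability $(2k+1)\delta$, we have
$$D:=\|y-y'\|\le\rho\sqrt{2/k}+2\delta.\tag{1}$$
Given $y$ and $y'$, except with probability $4\delta$, the recording search accepted a candidate and $\langle s_t-y,y-y'\rangle\le\tau D\sqrt{2\lambda}$. On these events, since $\tau^2\ge1/2$,
$$\ln\frac{\varphi_y(s_t)}{\varphi_{y'}(s_t)}=\frac{D^2+2\langle s_t-y,y-y'\rangle}{2\tau^2}\le\frac{D^2}{\tau^2}+\lambda\le\ln\Lambda.$$
Thus, the recorded index passes both tests of the replay.

The expected number of indices with $V_{t,j}\le\Lambda\varphi_{y'}(Z_{t,j})$ is at most $j_{\max}\Lambda a\le(2\lambda+2)\Lambda$. The strings $H_{t,j}$ are independent of this set and of the recorded index. Hence, some other index passes both tests with probability at most $(2\lambda+2)\Lambda2^{-b}\le\delta$.

Each replay therefore fails with probability at most $(2k+6)\delta$. There are at most $rT$ replays. The coupling and all replays succeed except with probability
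$$(r+1)T(2k+6)\delta\le10P^2\delta<0.01.$$

**Bounding the error of the estimate.** We round each backpropagated vector with error at most $\eta=1/(100BP)$, and replace it by zero if its norm exceeds $2B$. Suppose that $\|\Phi_{t,t'}\|\le B$ for all $t\le t'$. Each rounding error is propagated by some $\Phi_{t,t'}^\top$, so the accumulated error is always at most $TB\eta\le0.01$, and no replacement occurs.

By Markov's inequality, $\|\Gamma-\nabla J\|\le0.04$ with probability at least $15/16$. Thus, $\|\hat g-\nabla J\|\le0.05\le\|\nabla J\|/10$ with probability at least $0.9$.

Recording takes $kT$ calls, replay takes at most $rkT$, and the backward products take $T$. The memory holds $T$ hints, $O(rT^{1/r})$ states, and $O(1)$ other vectors.

**Forward mode.** Generate $d$ independent rollouts by recording with $k=2$, discarding the hints. One of the two calls at each step also returns the tangent, which we round as above. Except with probability $0.02$, all $d$ rollouts are coupled to true rollouts that satisfy the bound in Assumption 4.1(2).

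The vector formed from coordinate $j$ of the pathwise gradient of rollout $j$ has mean squared error $\mathbb E\|\Gamma-\nabla J\|^2$. Rounding changes it by at most $\sqrt d\,TB\eta\le0.01$. Markov's inequality completes the proof as before. $\square$

## B Proof of Theorem 4.4

**Preliminaries.** Let
$$p=\lfloor d/2\rfloor,\qquad \ell=\lfloor T/4\rfloor,\qquad n=P^3,\qquad K=200.$$
Then $p\ge d/3$ and $\ell\ge T/8$. We take $c$ small and then $C$ large, so we may assume that $P$ and $p/L$ exceed any given constant. An event is *negligible* if its probability is $O(1/P)$, with an absolute implied constant. The hypothesis on $Q$ implies
$$QL\le cP,\qquad\text{and either}\quad Q<\ell\quad\text{or}\quad QS\le2c\,dT^2.\tag{2}$$

We write a state as $(x,y)\in\mathbb R^p\times\mathbb R^p$. If $d$ is odd, the maps ignore the last coordinate and output zero in it.

**Constructing the system.** We use a layered graph with a root $o$ at level $0$, and $n$ nodes at each of the levels $1,\dots,T-1$. Draw the following independently:

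- A uniform unit vector $g\in\mathbb R^p$.
- For each node $b\ne o$, a Haar orthogonal matrix $O_b$, a vector $\xi_b\sim\mathcal N(0,I_p)$, and increments $\Delta_{b,1},\dots,\Delta_{b,n}\sim\mathcal N(0,K^2I_p)$.
- For each $1\le t\le T-1$ and $z\in\mathbb Z^p$, a uniform node $h(t,z)$ at level $t$.

Set $O_o=I$ and $a_b=\sum_j\Delta_{b,j}$. For $2\le t\le T$, the *owner* of a pair $(t,z)$ is the first node $b$ at level $t-1$, if there is one, such that
$$\|z-a_b-\xi_b\|\le5\sqrt p.\tag{3}$$
The root owns $(1,0)$. An owned pair $e=(t,z)$ with $t<T$ is an *edge* from its owner $b$ to its *head* $b'=h(t,z)$. Its matrix is $U_e=O_{b'}O_b^\top$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\varepsilon=P^{-4}$, define
$$\chi(y)=\prod_{i=1}^p\psi\left(\frac{\operatorname{dist}(y_i,\mathbb Z+\frac12)}{\varepsilon}-1\right),\qquad \gamma_b(r)=\sum_{j=1}^n\psi(nr-j+1)\,\Delta_{b,j}.$$
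The curve $\gamma_b$ runs from $\gamma_b(0)=0$ to $\gamma_b(1)=a_b$. It has many increments so that exact derivatives do not reveal $a_b$. Let $\kappa:\mathbb R^p\to[-2P,2P]^p$ be smooth, $1$-Lipschitz, and equal to the identity on $[-P,P]^p$. Let $z(y)$ be the nearest integer point to $y$, with ties broken by a fixed rule.

We now define $f_t(x,y)$. If $t=1$, first replace $y$ by $0$. If $e=(t,z(y))$ has no owner, set $f_t(x,y)=0$. Otherwise, with owner $b$ and (for $t<T$) head $b'$, set
$$f_t(x,y)=\begin{cases}\big(\chi(y)\,U_e\kappa(x),\ \gamma_{b'}(\chi(y))\big)&\text{if }t<T,\\[2pt] \chi(y)\,\langle O_bg,\kappa(x)\rangle\,e_1&\text{if }t=T.\end{cases}$$
These maps are smooth because $\chi$ vanishes near every point where $z(y)$ changes.

**Verifying the assumptions.** Call the system *regular* if all $\|\Delta_{b,j}\|\le2K\sqrt p$, all $\|\xi_b\|\le2\sqrt p$, and $\|a_b-a_{b'}\|>10\sqrt p$ for all distinct nodes at the same level. By Lemma E.1(a,c), regularity fails with probability $O(P^7e^{-p/2})$, which is negligible.

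**Lemma B.1.** *A regular system satisfies Assumption 4.1 with $B=P^5$, and $\|\nabla J-(g,0)\|\le2P^{-2}$. Its first and second derivatives are bounded by a polynomial in $P$. These statements also hold if rollouts have any noise variance in $[1,4/3]$.*

*Proof.* We have $\|f_t\|\le2P\sqrt p+2Kn\sqrt p\le P^5$. The derivative bounds follow from the formulas, since $n$ and $1/\varepsilon$ are polynomial in $P$.

Call a rollout *typical* if both halves of every noise vector have norm at most $2\sqrt p$, and $\chi(y_t)=1$ for all $t$. A Gaussian of variance at least $1$, reduced modulo $1$, has density at most $2$. Hence, a rollout is atypical with probability at most
$$2Te^{-p/4}+8\varepsilon pT\le P^{-2}.$$

In a typical rollout, suppose that $y_t$ equals $a_b$ plus noise. Then $\|z(y_t)-a_b\|\le2.5\sqrt p$. By regularity, $b$ is the only node at its level that satisfies (3) for $z(y_t)$. By induction, the rollout follows a path from the root, and $\|x_t\|\le2t\sqrt p\le P$.

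Since $\nabla\chi=0$ wherever $\chi=1$, the Jacobian at each step $t<T$ is $\operatorname{diag}(U_e,0)$. The last Jacobian is $e_1(O_bg,0)^\top$, where $b$ is the last node of the path. Thus, all $\|\Phi_{t,t'}\|\le1$, and the product telescopes to give $\Gamma=(g,0)$.

In every rollout, $y_1,\dots,y_T$ do not depend on $\theta$, and each map is $1$-Lipschitz in $x$. Hence, $s_T$ is $1$-Lipschitz in $\theta$. It follows that $\|\Gamma\|\le1$ and, by dominated convergence, $\nabla J=\mathbb E\Gamma$. Therefore, $\|\nabla J-(g,0)\|\le2P^{-2}$ and $\mathbb E\|\Gamma-\nabla J\|^2\le4P^{-2}$. $\square$

**Reducing to a tree.** We run the algorithm on the random system, without conditioning on regularity. A call to step $t$ at $(x,y)$ *uses* the pair $(t,z(y))$, where $y$ is replaced by $0$ if $t=1$. A node is *discovered* if it is the root or the head of an edge that has been used. A call is *exceptional* if either

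- it uses a pair $(t,z)$ for which an undiscovered node at level $t-1$ satisfies (3), or
- it uses a new edge whose head is already discovered.

Until the first exceptional call, the used edges form a tree containing the root.

**Lemma B.2.** *The event that some call is exceptional is negligible.*

*Proof.* Consider a modified run in which only discovered nodes may be owners. It agrees with the actual run until the first exceptional call. In the modified run, the past answers do not depend on the variables of undiscovered nodes, or on the heads of edges not yet used. These variables therefore retain their prior laws given the past.

By Lemma E.1(c), the first case has probability at most $ne^{-p}$ per call. The second has probability at most $Q/n$ per call. The total $Qne^{-p}+Q^2/n$ is negligible. $\square$

**Bounding the number of reused edges.** An edge is *open at time $i$* if it is used by one of the first $i$ calls and also by a later call.

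**Lemma B.3.** *Except on a negligible event, at every time $i$, fewer than $\ell$ non-root nodes own an open edge.*

*Proof.* The claim is trivial if $Q<\ell$, so assume $Q\ge\ell$.

*Step 1: hiding one increment.* Choose $j\in[n]$ uniformly and independently of the run. Except with probability $Q/n$, no call has $\chi(y)\in((j-1)/n,j/n)$. Modify the algorithm so that it replaces $y$ by $z(y)$ in any such call. Since $\chi$ is a fixed function, this change needs no extra memory or calls. Thus, it suffices to prove the lemma for a fixed $j$ and an algorithm that never makes such a call.

Write $X_b=\Delta_{b,j}$ and $\bar a_b=a_b-X_b$. A call is a *sample of $b$* if it uses an edge with head $b$ and has $\chi(y)\ge j/n$. The second half of the state returned by such a call is $X_b+\zeta^y$ plus a combination of the other increments, where $\zeta^y$ is the second half of the call's noise. No Jacobian involves $X_b$, since $\psi'(n\chi(y)-j+1)=0$ at every call. Apart from samples of $b$, the run depends on $X_b$ only through $X_b+\xi_b$, which enters (3).

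Fix a time $i$. Let $k_b$ be the number of samples of $b$ among the first $i$ calls, and let $N_b$ be the sum of their noises $\zeta^y$. Note that $\sum_bk_b\le Q$. Define
$$\nu_b=k_b+1+K^{-2},\qquad W_b=N_b+\xi_b-X_b/K^2.$$

Suppose that the system is regular and that $\ell$ non-root nodes own open edges. Choose one open edge $(t_b,z_b)$ for each of them, and put $u_b=z_b-a_b$. By (3), $\|u_b\|\le7\sqrt p$. We use the word *family* for any set of $\ell$ distinct nodes with vectors $u_b$ of norm at most $7\sqrt p$. We show that, outside a negligible event, the family just constructed satisfies contradictory bounds on $\sum_b\langle u_b,W_b\rangle$.

*Step 2: the total correlation is large.* Condition on the seed, all variables of the system other than the $X_b$ and $\xi_b$, all sums $X_b+\xi_b$, and the first $i$ answers. This determines the first $i$ calls and their owners. It also determines $k_b+1$ observations of $X_b$ with unit Gaussian noise, namely its samples and $X_b+\xi_b$.

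Each call is determined by the seed and the earlier answers, so the likelihood is the product of the Gaussian densities of these observations. Hence, the conditional law of $X_b$ is $\mathcal N(m_b,I/\nu_b)$, where
$$\nu_bm_b=(k_b+1)X_b+N_b+\xi_b.$$
It follows that $W_b=\nu_b(m_b-X_b)$ is conditionally $\mathcal N(0,\nu_bI)$.

Consider a pair $(t,z)$ used in the first $i$ calls, with owner $b\ne o$. The vector $q=z-\bar a_b-m_b$ is fixed by the conditioning. By Lemma E.1, except with probability $P^{-4}+2e^{-p/16}$,
$$p/2\le\|W_b\|^2/\nu_b\le4p,\qquad \langle q,W_b\rangle\ge-\|q\|\sqrt{8\nu_bL}.$$
There are at most $Q^2$ choices of a time and a call, so these bounds hold for all of them outside a negligible event.

For $z=z_b$, we have $u_b=q+W_b/\nu_b$. Thus, $\|q\|\le9\sqrt p$, and
$$\langle u_b,W_b\rangle\ge p/2-26\sqrt{p\nu_bL}.$$
Over the family, $\sum_b\nu_b\le Q+2\ell\le3Q$. By Cauchy–Schwarz and (2),
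$$\sum_b\langle u_b,W_b\rangle\ge\ell p/2-26\sqrt{3\ell pQL}\ge0.4\,\ell p.\tag{4}$$

*Step 3: the correlation with $\xi_b$ is small.* Fix all randomness except the vectors $\xi_b$. The run depends on these vectors only through the list of owners of the $Q$ calls. There are at most $(n+1)^Q$ such lists, and each determines all the calls. A list and a subset of the calls determine our family. It therefore belongs to a collection of at most $(2n+2)^Q\le e^{4QL}$ families that does not depend on the $\xi_b$.

For a fixed family, $\sum_b\langle u_b,\xi_b\rangle$ is a centered Gaussian of variance at most $49\ell p$. Thus, except with probability $\exp(4QL-\ell p/9800)$, every family in the collection satisfies
$$\sum_b\langle u_b,\xi_b\rangle\le0.1\,\ell p.\tag{5}$$
This probability is negligible by (2).

*Step 4: the correlation with past noise is small.* Fix the system, the seed, and the noises of all calls after time $i$. The later calls are then determined by the memory at time $i$. Since the chosen edges are open, our family is determined by this memory and a choice of $\ell$ later calls. It therefore belongs to a collection of at most $2^SQ^\ell$ families that does not depend on the first $i$ noises.

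For a fixed family, $\sum_b\langle u_b,N_b\rangle$ is a sum over the first $i$ calls. Each term is the inner product of that call's noise $\zeta^y$ with a vector that is determined before the noise is drawn. This vector is zero or one of the $u_b$. By Lemma E.1(d), the inequality
$$\sum_b\langle u_b,N_b\rangle\le0.1\,\ell p\tag{6}$$
fails with probability at most $\exp(-\ell^2p/(9800Q))$.

By (2), $\ell^2p/Q\ge\max\{S/(384c),\ \ell L/(24c)\}$. For small $c$, this gives $\ell^2p/(9800Q)\ge S+3\ell L$. A union bound over all times and all families in the collections has at most $2^SQ^{\ell+1}\le e^{S+2\ell L}$ terms. Thus, (6) holds for all of them outside a negligible event.

*Step 5: conclusion.* By regularity,
$$-\sum_b\langle u_b,X_b\rangle/K^2\le14\ell p/K\le0.1\,\ell p.$$
Adding (5) and (6) gives $\sum_b\langle u_b,W_b\rangle\le0.3\,\ell p$, which contradicts (4). $\square$

**Bounding what can be learned from a tree.** Consider the following game. A uniform unit vector $g\in\mathbb R^p$ is hidden at the root of a tree. A deterministic player, with unlimited memory, grows the tree by attaching new nodes. Each new edge $e$, from $b$ to $b'$, receives an independent Haar matrix $U_e$. Define $v_o=g$ and $v_{b'}=U_ev_b$.

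The player may ask for at most $N$ *products* $U_eu$ or $U_e^\top u$, including at least one on each edge when it is created. It may also *request* $v_b$ for any node $b$ at depth $T-1$. At the end, it outputs a vector $\hat u$ of norm at most $1$.

Let $\mathcal K$ be the event that, for every request, at least $T/2$ edges on the path to the requested node receive no product after the request.

**Lemma B.4.** *For $q\in(0,1]$, an integer $m\ge1$, and $x>0$,*
$$\Pr\big[\mathcal K\ \text{and}\ \langle\hat u,g\rangle^2\ge x\big]\le N(1-q)^{T/2}+\frac{qN}{m}+4^me^{-px/4}.$$

*Proof.* *Step 1: marking edges.* Mark each edge, in order of creation, independently with probability $q$. The marks are independent of the game. We may assume that no node is requested twice, so there are at most $N$ requests. Outside an event of probability $N(1-q)^{T/2}+qN/m$, the event $\mathcal K$ implies the following:

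- Every requested path contains a marked edge that receives no product after the request.
- The marked edges receive at most $m$ products in total.

Now fix the marks. Whether a product is the last one on its edge depends on the future, so we take a union bound over this information. For $\beta\in\{0,1\}^m$, say that the $j$th product made on marked edges is *declared final* if $\beta_j=1$. Let $\mathcal K_\beta$ be the event that

1. marked edges receive at most $m$ products,
2. no edge receives a product after one declared final on it, and
3. before every request, some edge on the requested path has received a product declared final.

The two properties above imply $\mathcal K_\beta$ for some $\beta$. It therefore suffices to show that, for each fixed $\beta$,
$$\Pr\big[\mathcal K_\beta\ \text{and}\ \langle\hat u,g\rangle^2\ge x\big]\le2^me^{-px/4}.\tag{7}$$

*Step 2: an observer.* We describe an observer who sees everything that the player sees, and more. It stops the game just before any violation of conditions 1–3. It designates some edges as *cut*, and maintains the following invariant, in the terminology of Lemma E.2.

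> Given the observer's view, $g$ and the matrices of the uncut edges are independent. Each such $U_e$ is Haar given a known subspace $A_e$, and $g$ is uniform given a known subspace $H$.

By Lemma E.2, the invariant is preserved by a product on an uncut edge, and by a *measurement* $\langle u,g\rangle$ along a known vector $u$.

Suppose that a product declared final has just been answered on an edge $e$ from $b$ to $b'$. If the path from the root to $b$ contains a cut edge, the observer does nothing. Otherwise, it proceeds as follows:

- It pulls a basis of $A_e$ back to the root, using transposed products along this path.
- It measures $g$ along the resulting vectors. The projection $\Pi v_b$ of $v_b$ onto $A_e$ is now known.
- It is told $v_{b'}$, and declares $e$ cut.

We check that the last operation preserves the invariant. The vector $v_b$ is a function of $g$ and the uncut matrices other than $U_e$. Given these and the view,
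$$v_{b'}=U_e\Pi v_b+\sqrt{1-\|\Pi v_b\|^2}\;\omega,$$
where $\omega$ is a uniform unit vector in $(U_eA_e)^\perp$. The second term is absent if $A_e=\mathbb R^p$. This conditional law depends only on the view. Hence, given the view, $v_{b'}$ is independent of $g$ and the other uncut matrices, and revealing it leaves their law unchanged.

The observer can answer everything that the player asks. By condition 2, the player asks for no further product on a cut edge. By condition 3, every requested path contains a cut edge. The observer knows the vector at the head of the deepest such edge, and pushes it to the requested node by products on uncut edges.

*Step 3: counting measurements.* Consider an edge $e$ at the moment it is cut. The observer has not pushed any vector through $e$, because it does so only below cut edges. The vectors that its earlier pullbacks added to $A_e$ already have their pullbacks in $H$. Thus, cutting $e$ increases $\dim H$ by at most the number of the player's products on $e$. By condition 1, $\dim H\le m$ throughout.

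At the end, the observer also measures along $\hat u$, if the game was not stopped. It then adds measurements until $\dim H=\min\{m+1,p\}$. We may orthonormalize the measurement directions in order. By the invariant, the successive results have the same joint law as the first coordinates of a uniform unit vector. On $\mathcal K_\beta$, the sum of their squares is at least $\langle\hat u,g\rangle^2$. Lemma E.3 now gives (7), since $2^{(m+1)/2}\le2^m$. $\square$

**Lower bound on the number of calls.** Fix all randomness except $g$ and the matrices $O_b$. The algorithm then defines a deterministic player, which stops with output zero just before any exceptional call.

A call $(t,(x,y),u)$ that uses an edge $e$ can be answered from three products:
$$U_e\kappa(x),\qquad U_e\,D\kappa(x)\,u^x,\qquad U_e^\top u^x,$$
where $u^x$ is the first half of $u$. Immediately after a call discovers a node $b$ at level $T-1$, the player requests $v_b=O_bg$. This suffices to answer the calls to step $T$. Calls with no owner need no products. The player's output is the first half of $\hat g/\|\hat g\|$, or zero if $\hat g=0$.

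The head of each new edge is an undiscovered node, whose matrix $O_{b'}$ has not affected the run. Hence, the matrices $U_e$, in order of creation, are independent Haar matrices and are independent of $g$. This is the game of Lemma B.4 with $N=3Q$.

Suppose that the system is regular, no call is exceptional, and the conclusion of Lemma B.3 holds. The edges on a path have distinct owners, so at most $\ell$ of them are open at any time, counting the root's edge. Since $T-1-\ell\ge T/2$, the event $\mathcal K$ holds. By Lemma B.1,
$$\big\|\nabla J/\|\nabla J\|-(g,0)\big\|\le4P^{-2}\le\alpha/2.$$
Thus, the event in Theorem 4.4 implies $\langle\hat u,g\rangle^2\ge\alpha^2/4$.

Apply Lemma B.4 with
$$q=\min\{1,4L/T\},\qquad m=\lfloor20qN\rfloor+1\le240c\,\alpha^2d+1,\qquad x=\alpha^2/4.$$
The first term is at most $3/P$, and the second is at most $1/20$. For small $c$, the third is at most $4e^{-\alpha^2d/100}$, which is at most $1/20$ for large $C$.

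Adding the negligible events, the event in the theorem has probability at most $1/5$ over the random system and the run. The system is regular with probability at least $0.9$. Hence, on some regular system, this probability is at most $1/3$. Lemma B.1 gives the remaining claims. $\square$

## C Proof of Corollary 4.5

**Lower bound.** Relative error at most $1/10$ implies correlation at least $1/2$. Theorem 4.4 with $\alpha=1/2$ therefore gives
$$Q^*(S)=\Omega\big(\min\{T+dT^2/S,\ dT/L\}\big).$$
If $S\ge TL$, then $T+dT^2/S\le2dT/L$, because $d\ge L$. In this case, the bound is $\Omega(T+dT^2/S)$.

**Upper bound.** Here, $w=O(dL)$, and forward mode always gives $Q^*(S)\le2dT$. Let $C'$ be a large constant, with $C$ chosen larger still. If $S<C'TL$, then $dT^2/S>dT/(C'L)$, so forward mode is within the claimed factor.

Otherwise, take $k=\max\{2,\lceil C'dT/S\rceil\}\le d$. The hints then occupy at most $S/2$ bits. With $r=\lceil\log_2T\rceil$, the remaining memory is $O(dL^2)\le S/2$, and the number of calls is $O((T+dT^2/S)\log T)$. Under the additional hypothesis on $S$, we can take $r=2$, which removes the logarithm. $\square$

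## D Proof of Proposition 4.6

We replace the sampler of Appendix A by a dithered quantizer of random width (Wilson, 2000; Agustsson and Theis, 2020).

**Recording.** For each step and each coordinate $j$, the seed supplies a uniform $V_j\in[0,1]$ and an independent width $R_j$, distributed as $2\tau$ times the norm of a standard Gaussian vector in $\mathbb R^3$. Given the average $y$, let $n_j$ be the nearest integer to $y_j/R_j-V_j$. The new state has coordinates $R_j(n_j+V_j)$.

Given $R_j$, the error in coordinate $j$ is uniform on $[-R_j/2,R_j/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence, given $y$, the new state has law exactly $\mathcal N(y,\tau^2I)$.

We have $\mathbb E[1/R_j]=\sqrt{2/\pi}/(2\tau)\le1$, so all widths are at least $\delta$ except with probability $P\delta$. On this event, $|n_j|\le(B+\rho)/\delta+2$, and the integer vector $(n_j)$ represents the state in $O(w)$ bits.

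**Replay.** A new average $y'$ gives integers $n_j'$. Given $y$ and $y'$, the events $n_j\ne n_j'$ are independent, and each has probability at most $|y_j-y_j'|\,\mathbb E[1/R_j]$. When (1) holds, the sum of these probabilities is at most $\sqrt d\,D=O(d/\sqrt k+L)$. By a Chernoff bound, except with probability $\delta$, at most $E=O(d/\sqrt k+L)$ coordinates differ.

Choose a prime of size polynomial in $BP$ that exceeds both $d$ and twice the bound on $|n_j|$. The hint is the syndrome of $(n_j)$ for a Reed–Solomon code over this prime field with $2E$ parity checks. If $2E\ge d$, we store $(n_j)$ itself. The hint takes $O(E\log(BP))$ bits, and syndrome decoding recovers $(n_j)$ from $(n_j')$ in polynomial time. The rest of Appendix A applies unchanged. $\square$

## E Technical Lemmas

**Lemma E.1.** *Let $X,X_1,\dots,X_N$ be independent $\mathcal N(0,I_p)$ vectors, and let $x>0$.*

*(a) $\Pr[\|X\|>\sqrt p+x]\le e^{-x^2/2}$.*

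*(b) $\Pr[\|X\|^2<p/2]\le e^{-p/16}$.*

*(c) For $v\ge200^2$ and any $z\in\mathbb R^p$, $\Pr[\|\sqrt v\,X-z\|\le10\sqrt p]\le e^{-p}$.*

*(d) If each $u_i$ is chosen before $X_i$ is drawn and $\|u_i\|^2\le v$, then $\Pr[\sum_i\langle u_i,X_i\rangle>x]\le e^{-x^2/(2Nv)}$.*

*Proof.* Part (a) is Gaussian concentration. Part (b) follows from $\Pr[\|X\|^2\le p-2\sqrt{px}]\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). For (c), the density is at most $(2\pi v)^{-p/2}$, and the ball has volume at most $(200\pi e)^{p/2}$. For (d), successive conditioning bounds the moment generating function at $\eta$ by $e^{\eta^2Nv/2}$, and the claim follows from Markov's inequality. $\square$

An orthogonal matrix $U$ is *Haar given $A$* if its restriction to the subspace $A$ is fixed, and its restriction to $A^\perp$ is a uniform isometry onto $(UA)^\perp$. A unit vector $g$ is *uniform given $H$* if its projection onto $H$ is fixed, and its remaining component has a rotation-invariant law in $H^\perp$. The next conditioning property is standard; see, e.g., Rangan et al. (2019).

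**Lemma E.2.** *Let $U$ be Haar given $A$, let $g$ be uniform given $H$, and fix $u$. Conditionally on $Uu$, the matrix $U$ is Haar given $A+\operatorname{span}(u)$. Conditionally on $U^\top u$, it is Haar given $A+\operatorname{span}(U^\top u)$. Conditionally on $\langle u,g\rangle$, the vector $g$ is uniform given $H+\operatorname{span}(u)$.*

*Proof.* Multiplying $U$ on the right by an orthogonal map that fixes $A+\operatorname{span}(u)$ pointwise preserves both the law of $U$ and the value of $Uu$. These maps act transitively on the matrices consistent with the conditioning, which proves the first claim. The second is the first applied to $U^\top$. The third follows in the same way from the orthogonal maps that fix $H+\operatorname{span}(u)$. $\square$

**Lemma E.3.** *Let $Y$ be the sum of the squares of the first $j\le p$ coordinates of a uniform unit vector in $\mathbb R^p$. Then $\Pr[Y\ge x]\le2^{j/2}e^{-px/4}$.*

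*Proof.* Let $R$ be an independent chi-squared variable with $p$ degrees of freedom. Then $RY$ is chi-squared with $j$ degrees of freedom. By Jensen's inequality, $\mathbb Ee^{pY/4}\le\mathbb Ee^{RY/4}=2^{j/2}$. Markov's inequality gives the claim. $\square$
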